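\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the optimality condition for Markowitz's problem
with smooth convex wealth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Ji characterized the optimal terminal wealth in
continuous-time mean-variance portfolio selection with bankruptcy prohibited,
for wealth equations whose generator is convex with bounded continuous
derivatives. The initial wealth is assumed to satisfy a Slater condition and to
be too small to secure the target without risk. We give a shorter proof under
the same hypotheses. It rests on one exact formula for the increment of the
replication cost and on a separating line in the plane. It needs no variational
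equation, comparison theorem or Lagrange duality theorem. The existence of the
optimum and its description by a forward-backward stochastic differential
equation follow in a few lines.

\section{Introduction}

The dual approach to mean-variance portfolio selection first finds the best
terminal wealth and then replicates it. For a linear wealth equation with
bankruptcy prohibited, this was carried out by Bielecki, Jin, Pliska and Zhou
\cite{bjpz}. For a nonlinear wealth equation, the cost of replication is the
initial value of a backward stochastic differential equation (BSDE). El Karoui,
Peng and Quenez \cite{epq01} derived optimality conditions for recursive
utilities by perturbing the terminal value of such an equation. Their technique
was applied by Ji and Peng \cite{jp} to the mean-variance problem without
convexity, and by Ji and Zhou \cite{jz} to terminal state constraints.

In the smooth convex case, Ji \cite[Theorem 3.3]{ji} obtained a condition that
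is both necessary and sufficient: the budget is exhausted, and the terminal
wealth is the positive part of a decreasing affine function of the terminal
adjoint variable. Later, Ji and Shi \cite{js} and Ji, Jin and Shi \cite{jjs}
solved particular nonsmooth models, without the bankruptcy constraint, by
Hamilton--Jacobi--Bellman and Riccati equations. For the theorem of \cite{ji} in
its full generality, the original proof is the only one we know. It has four
ingredients:
\begin{enumerate}
\item[(i)] a Lagrange duality theorem on the positive cone of $L^2$, with one
inequality constraint and one equality constraint;
\item[(ii)] a variational BSDE, with a proof that the difference quotients of
the wealth and the portfolio converge to its solution;
\item[(iii)] It\^o's formula for the product of that solution and the adjoint
process;
\item[(iv)] the comparison theorem for BSDEs.
\end{enumerate}

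The proof given here keeps only the product rule in (iii), and applies it to the
actual difference of two wealth processes. This expresses the change in cost as
a linear term plus an explicit remainder. The remainder is nonnegative, which
gives sufficiency and replaces (iv). It is of smaller order than the
perturbation, by the Cauchy--Schwarz inequality, which replaces (ii). In
particular, the difference quotients only have to be bounded, and we never ask
whether they converge. As for (i), we remove the mean constraint by rescaling.
Both multipliers are then read off from a line separating two cones in the
plane.

The devices themselves are old, and the contribution lies in the shorter route.
Multiplying a difference of two solutions by an adjoint process is how the
comparison theorem is proved in \cite{epq97}. Exact increment formulas go back,
in deterministic control, to Rozonoer \cite{ro}. Separation in a
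finite-dimensional image is the classical source of multipliers; see Dantzig and
Wald \cite{dw} for the Neyman--Pearson lemma. The two conclusions of our Lemma
\ref{lem} are also reached in \cite{ji}, by way of (ii)--(iv).

Section 2 sets up the model. Section 3 proves the optimality condition. Section
4 deduces existence, uniqueness and the forward-backward system, and Section 5
comments on the role of the assumptions.

\section{Problem formulation}

Fix $T>0$, and let $\{\mathcal F_t\}_{0\le t\le T}$ be the augmented filtration
of a $d$-dimensional Brownian motion $W$ on a complete probability space
$(\Omega,\mathcal F,P)$. We write $L^2$ for $L^2(\Omega,\mathcal F_T,P)$, and
$M^2$ for the space of progressively measurable processes $\phi$, scalar or
vector valued, with
\[
\|\phi\|^2=E\int_0^T|\phi(t)|^2dt<\infty .
\]
A prime denotes transposition.

\subsection{The wealth process}

An initial investment $x$ and a portfolio $\pi\in M^2$ generate the wealth
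\begin{equation}\label{wealth}
-dX(t)=f(X(t),Z(t),t)\,dt-Z(t)'dW(t),\qquad X(0)=x,
\end{equation}
where $Z=\sigma'\pi$. The volatility matrix $\sigma$ is predictable and bounded
and has a bounded inverse, so choosing $\pi$ amounts to choosing $Z$. The
generator $f$ may be random, and is progressively measurable for each fixed
$(X,Z)$. We label the hypotheses as in \cite{ji}.
\begin{itemize}
\item[(H1)] $f$ is continuous, and continuously differentiable in $(X,Z)$ with
$|(f_X,f_Z)|\le L$ for a constant $L$.
\item[(H2)] $f(0,0,\cdot)\in M^2$.
\item[(H3)] $(X,Z)\mapsto f(X,Z,t)$ is convex.
\item[(H4)] $f(0,0,t)\ge0$ a.s.
\end{itemize}

\subsection{The backward problem}

By the theorem of Pardoux and Peng \cite{pp}, under (H1) and (H2) the BSDE
\begin{equation}\label{bsde}
-dX(t)=f(X(t),Z(t),t)\,dt-Z(t)'dW(t),\qquad X(T)=\xi,
\end{equation}
has a unique solution $\Theta^\xi=(X^\xi,Z^\xi)\in M^2$ for every $\xi\in L^2$,
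and $E\sup_t|X^\xi(t)|^2<\infty$. The solution is Lipschitz in the terminal
value:
\begin{equation}\label{lip}
\|\Theta^{\xi+h}-\Theta^\xi\|\le C\,(Eh^2)^{1/2},\qquad \xi,h\in L^2,
\end{equation}
with $C$ depending only on $L$ and $T$. This is the standard a priori estimate
\cite{epq97}, and Appendix A recalls its proof. Sections 3 and 4 use nothing
else from the theory of BSDEs.

The number $X_0^\xi=X^\xi(0)$ is the cost of replicating $\xi$. Given an initial
wealth $y>0$ and a target mean $c>0$, put $U=\{\xi\in L^2:\xi\ge0\text{ a.s.}\}$
and consider the problem
\begin{equation}\label{prob}
\text{minimize } J(\xi)=E\xi^2-c^2\ \text{ over }\
\mathcal N(y)=\{\xi\in U: E\xi=c,\ X_0^\xi\le y\}.
\end{equation}

\begin{definition}
The elements of $\mathcal N(y)$ are called admissible, and a minimizer in
\eqref{prob} is called optimal.
\end{definition}

This is problem (2.7) of \cite{ji}, for which the theorems there are stated.
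Assumption (H4) serves only to interpret it: under (H4), a nonnegative terminal
wealth has a nonnegative wealth process \cite[Section 2.2]{ji}. The last two
hypotheses are the following.
\begin{itemize}
\item[(H5)] Some $\xi^o\in U$ satisfies $E\xi^o=c$ and $X_0^{\xi^o}<y$.
\item[(H6)] $y<X_0^c$.
\end{itemize}
In \cite{ji} the Slater condition (H5) is phrased through a solution of
\eqref{wealth} that starts below $y$; its terminal value is our $\xi^o$.
Assumption (H6) says that the riskless choice $\xi\equiv c$ is too expensive.

\section{A necessary and sufficient optimality condition}

Fix $\xi^*\in L^2$ and write $\Theta^*=\Theta^{\xi^*}$. Let $f_X^*(t)$ and
$f_Z^*(t)$ be the derivatives of $f$ at $(\Theta^*(t),t)$. The adjoint process of
$\xi^*$ is the solution of
\begin{equation}\label{adj}
dq(t)=q(t)\,[f_X^*(t)\,dt+f_Z^*(t)'dW(t)],\qquad q(0)=1 .
\end{equation}
It is a stochastic exponential with bounded coefficients, so $q>0$ and
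$E\sup_tq(t)^2<\infty$.

\begin{lemma}\label{lem}
Assume (H1)--(H3). For every $h\in L^2$,
\begin{align}
X_0^{\xi^*+h}&\ge X_0^{\xi^*}+E[q(T)h],\label{sub}\\
X_0^{\xi^*+h/n}&=X_0^{\xi^*}+\tfrac1nE[q(T)h]+o(\tfrac1n)
\qquad(n\to\infty,\ n\in\mathbb N).\label{exp}
\end{align}
\end{lemma}

\textbf{Proof.} Put $\Delta=(\Delta X,\Delta Z)=\Theta^{\xi^*+h}-\Theta^*$ and
\[
D(t)=f(\Theta^*(t)+\Delta(t),t)-f(\Theta^*(t),t)
-f_X^*(t)\Delta X(t)-f_Z^*(t)'\Delta Z(t).
\]
By (H3) and (H1), $0\le D\le2L|\Delta|$. It\^o's product rule gives
\[
d(q\,\Delta X)=-qD\,dt+q\,(\Delta Z+\Delta X f_Z^*)'dW .
\]
Since $\sup_tq(t)\in L^2$ and $\Delta Z+\Delta Xf_Z^*\in M^2$, the stochastic
integral is a martingale by the Burkholder--Davis--Gundy inequality. Taking
expectations, we get the increment formula
\begin{equation}\label{inc}
X_0^{\xi^*+h}-X_0^{\xi^*}=E[q(T)h]+E\int_0^Tq(t)D(t)\,dt .
\end{equation}
As $qD\ge0$, this proves \eqref{sub}.

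Now let $\Delta_n$ and $D_n$ correspond to $h/n$. Write
$D_n=\varepsilon_n|\Delta_n|$, with $\varepsilon_n=0$ where $\Delta_n=0$, so
that $0\le\varepsilon_n\le2L$. By \eqref{lip}, $n\|\Delta_n\|$ is bounded. Hence
$\sum_n\|\Delta_n\|^2<\infty$, and $\Delta_n\to0$ $dP\otimes dt$-a.e. Since $f$
is differentiable at $\Theta^*(t)$, also $\varepsilon_n\to0$ a.e. By the
Cauchy--Schwarz inequality and dominated convergence,
\[
0\le n\,E\int_0^TqD_n\,dt\le\|q\varepsilon_n\|\cdot n\|\Delta_n\|
\longrightarrow0 .
\]
Together with \eqref{inc}, this is \eqref{exp}. $\blacksquare$

\medskip
The next statement is Theorem 3.3 of \cite{ji}. We display the constraints
$\xi^*\in U$ and $E\xi^*=c$, which are implicit there.

\begin{theorem}\label{main}
Assume (H1)--(H3), (H5) and (H6). Let $\xi^*\in U$ have mean $c$ and adjoint
process $q$. Then $\xi^*$ is optimal if and only if $X_0^{\xi^*}=y$ and there
are constants $\lambda_1>0$ and $\lambda_2\in\mathbb R$ such that
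\begin{equation}\label{mp}
\begin{aligned}
2\xi^*+\lambda_1q(T)+\lambda_2&\ge0\quad\text{a.s. on }\{\xi^*=0\},\\
2\xi^*+\lambda_1q(T)+\lambda_2&=0\quad\text{a.s. on }\{\xi^*>0\}.
\end{aligned}
\end{equation}
\end{theorem}

\textbf{Proof.} (1) Necessity. Let $\xi^*$ be optimal, and put
\[
a=2\xi^*-\frac2cE(\xi^*)^2,\qquad b=q(T)-\frac1cE[q(T)\xi^*].
\]
The constants are chosen so that, whenever $E\xi=c$,
\begin{equation}\label{ab}
E[a\xi]=2E[\xi^*(\xi-\xi^*)],\qquad E[b\xi]=E[q(T)(\xi-\xi^*)].
\end{equation}
We claim that
\begin{equation}\label{claim}
\xi\in U,\ E[a\xi]<0\quad\Longrightarrow\quad
X_0^{\xi^*}=y\ \text{ and }\ E[b\xi]\ge0 .
\end{equation}
Such a $\xi$ is nonzero, so after rescaling we may suppose that $E\xi=c$. Then
$\xi_n=\xi^*+(\xi-\xi^*)/n$ lies in $U$ and has mean $c$, and for large $n$
\[
J(\xi_n)=J(\xi^*)+\tfrac1nE[a\xi]+\tfrac1{n^2}E(\xi-\xi^*)^2<J(\xi^*).
\]
By optimality, these $\xi_n$ must exceed the budget. Thus, by \eqref{exp},
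\[
X_0^{\xi^*}\le y<X_0^{\xi_n}=X_0^{\xi^*}+\tfrac1nE[b\xi]+o(\tfrac1n),
\]
and both assertions in \eqref{claim} follow as $n\to\infty$.

By (H6), $\xi^*$ is not the constant $c$, so $Ea=-2J(\xi^*)/c<0$. Hence
\eqref{claim} with $\xi=1$ gives $X_0^{\xi^*}=y$. Then \eqref{ab}, \eqref{sub}
and (H5) give $E[b\xi^o]\le X_0^{\xi^o}-y<0$.

By \eqref{claim}, the convex cone
$\{(E[a\xi],E[b\xi]):\xi\in U\}\subset\mathbb R^2$ misses the open negative
quadrant. A line through the origin separates the two sets, so there are
$\alpha,\beta\ge0$, not both zero, with
\[
E[(\alpha a+\beta b)\xi]\ge0\qquad\text{for all }\xi\in U .
\]
The choice $\xi=1$ rules out $\beta=0$, and $\xi=\xi^o$ rules out $\alpha=0$.
Put $\lambda_1=\beta/\alpha>0$ and $G=a+\lambda_1b$. Then
$G=2\xi^*+\lambda_1q(T)+\lambda_2$ for a constant $\lambda_2$. The choice
$\xi=\mathbf 1_{\{G<0\}}$ shows that $G\ge0$ a.s. Finally, $E[G\xi^*]=0$ by
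\eqref{ab}, so $G=0$ a.s. on $\{\xi^*>0\}$.

\medskip
(2) Sufficiency. Suppose that $X_0^{\xi^*}=y$ and \eqref{mp} holds. Then $\xi^*$
is admissible. Let $\xi=\xi^*+h$ be admissible too. We have $Eh=0$, and
$E[q(T)h]\le X_0^\xi-y\le0$ by \eqref{sub}. Therefore
\[
J(\xi)-J(\xi^*)\ge2E[\xi^*h]\ge E[(2\xi^*+\lambda_1q(T)+\lambda_2)h]\ge0,
\]
where the last step uses \eqref{mp} and the fact that $h\ge0$ on $\{\xi^*=0\}$.
$\blacksquare$

\section{Existence and uniqueness of the optimal solution}

We now recover the remaining results of \cite{ji}, namely its Theorem 4.1,
Corollary 4.2 and Theorems 4.3 and 4.6.

\begin{theorem}\label{exist}
Assume (H1)--(H3) and (H5). Then \eqref{prob} has exactly one optimal solution.
\end{theorem}

\textbf{Proof.} Let $q^\eta$ be the adjoint process of $\eta\in L^2$. By
\eqref{sub},
\[
X_0^\xi=\max_{\eta\in L^2}\big\{X_0^\eta+E[q^\eta(T)(\xi-\eta)]\big\},
\]
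the maximum being attained at $\eta=\xi$. So $\{\xi:X_0^\xi\le y\}$ is an
intersection of closed half-spaces, and $\mathcal N(y)$ is closed and convex. It
is nonempty by (H5). Such a subset of the Hilbert space $L^2$ has a unique
element of least norm. $\blacksquare$

\medskip
Because $\xi^*\ge0$, condition \eqref{mp} is equivalent to
\begin{equation}\label{form}
\xi^*=\tfrac12(-\lambda_2-\lambda_1q(T))^+ .
\end{equation}
This couples the wealth equation with the adjoint equation.

\begin{theorem}
Assume (H1)--(H3), (H5) and (H6). There are $\lambda_1>0$ and
$\lambda_2\in\mathbb R$ for which the constrained forward-backward system
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
dq(t)&=q(t)[f_X(X(t),Z(t),t)\,dt+f_Z(X(t),Z(t),t)'dW(t)],\\
-dX(t)&=f(X(t),Z(t),t)\,dt-Z(t)'dW(t),\\
q(0)&=1,\qquad X(T)=\tfrac12(-\lambda_2-\lambda_1q(T))^+,\\
X(0)&=y,\qquad EX(T)=c
\end{aligned}
\right.
\end{equation}
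has a unique solution $(q,X,Z)\in M^2$. Its terminal value $X(T)$ is the optimal
solution $\xi^*$ of \eqref{prob}, and $(X,Z)=\Theta^{\xi^*}$.
\end{theorem}

\textbf{Proof.} Take $\xi^*$ from Theorem \ref{exist} and $\lambda_1,\lambda_2$
from Theorem \ref{main}. By \eqref{form}, $(q^{\xi^*},\Theta^{\xi^*})$ solves
\eqref{fbsde}. For any solution, $\xi=X(T)$ lies in $U$, and uniqueness for
\eqref{bsde} and \eqref{adj} gives $(q,X,Z)=(q^\xi,\Theta^\xi)$. Then $\xi$ is
optimal by Theorem \ref{main}, so $\xi=\xi^*$. $\blacksquare$

\medskip
Taxes on gains, or a higher rate for borrowing, lead to generators that are not
differentiable. For these, (H1) is replaced by
\begin{itemize}
\item[(H1)$'$] $f$ is Lipschitz in $(X,Z)$ with a constant $L$ independent of
$(t,\omega)$.
\end{itemize}
The solvability of \eqref{bsde} and the estimate \eqref{lip} hold under (H1)$'$
and (H2) as well.

\begin{theorem}
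Assume (H1)$'$, (H2) and (H3). Let $\xi^*\in U$ satisfy $E\xi^*=c$ and
$X_0^{\xi^*}=y$. Define $q$ by \eqref{adj}, where $(f_X^*,f_Z^*)$ is now a
progressively measurable process that is a.e. a subgradient of $f(\cdot,t)$ at
$\Theta^*(t)$, jointly in $(X,Z)$. If \eqref{mp} holds for some $\lambda_1>0$
and $\lambda_2\in\mathbb R$, then $\xi^*$ is optimal.
\end{theorem}

\textbf{Proof.} Subgradients are bounded by $L$, and $D\ge0$ by their
definition. So the proof of \eqref{inc} and \eqref{sub} applies unchanged. Part
(2) of the proof of Theorem \ref{main} uses only \eqref{sub}. $\blacksquare$

\section{Concluding remarks}

Each hypothesis has a visible role in the argument. Convexity gives the sign of
the remainder in \eqref{inc}, and differentiability gives its size. Assumption
(H6) makes the budget bind and gives $\beta>0$, while (H5) gives $\alpha>0$.
Neither (H4) nor the continuity of $f$ in time is used. For nondifferentiable
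generators we have proved only sufficiency, as in \cite{ji}.

\vskip0.5cm
{\large Appendix A.}
\vskip0.2cm

\textbf{Proof of \eqref{lip}.} Let
$\Delta=(\Delta X,\Delta Z)=\Theta^{\xi+h}-\Theta^\xi$ and $\kappa=2L^2+1$.
Apply It\^o's formula to $e^{\kappa t}|\Delta X(t)|^2$. The stochastic integral
has mean zero, because $\sup_t|\Delta X(t)|\in L^2$ and $\Delta Z\in M^2$. Hence
\[
E\int_0^Te^{\kappa t}\big(\kappa|\Delta X|^2+|\Delta Z|^2\big)dt
\le e^{\kappa T}Eh^2+E\int_0^Te^{\kappa t}\,2L|\Delta X||\Delta|\,dt .
\]
Since $2L|\Delta X||\Delta|\le2L^2|\Delta X|^2+\frac12|\Delta|^2$, it follows
that $\|\Delta\|^2\le2e^{\kappa T}Eh^2$. $\blacksquare$

\end{document}
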